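\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}\,}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}^m}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\pa}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{Sharp Rates and Bandwidth Thresholds in\\ Space-Filling Design for Nonlinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
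\maketitle

\begin{abstract}
\noindent
A design for a nonlinear computer model is informative when its outputs are well spread over the set of all possible outputs. Rhee, Zhou and Qiu (2017) build such designs by alternating resampling with kernel perturbation. Their convergence theorem requires the Jacobian of the model and a large bandwidth $h$. We remove both requirements and determine the price of doing so. For their derivative-free algorithm with $N$ points, $m$ parameters and any fixed number of nearest neighbors, the Kantorovich--Rubinstein error after $2+\lceil m/2\rceil$ or more iterations is at most a constant times
\[
\alpha_*(N)+\min\{1,(Nh^m)^{-1-2/m}\},
\]
where $\alpha_*(N)$ is the rate of exact independent sampling from the target. For the untruncated algorithm, a single smooth target attains this bound for all $N$ and $h$. That algorithm is consistent for every Lipschitz model, injective or not, if and only if $Nh^m\to\infty$. When the Jacobian is available, no condition on $h$ is needed.
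\end{abstract}

\section{Introduction}\label{sec:intro}

A deterministic simulation code defines a map $f$ from a box $\pa\subset\R^m$ of parameters to a space $\R^n$ of outputs. To learn what the model can do, one would like to run it at parameters whose images follow a prescribed distribution, often the uniform one, on $\M=f(\pa)$. Spreading the parameters evenly can be a poor way to achieve this. For instance, the model
\begin{equation}\label{eq:expo}
f(x^1,x^2)=\big(e^{-tx^1}+e^{-tx^2}\big)_{t=1,2,4},\qquad \pa=[0,100]^2,
\end{equation}
produces nearly all the area of $\M$ from one small corner of $\pa$.

\citet{RZQ}, from whom this example is taken, address the problem with an iteration on $N$ points. The points are reweighted, resampled, and then perturbed by a kernel of bandwidth $h$. Their Algorithm~1 takes its weights from $k$th nearest neighbor distances among the outputs, so it uses only values of $f$. Their Algorithm~2 uses exact importance weights, which involve the Jacobian of $f$.

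Their main theorem concerns Algorithm~2. For $m\ge3$, say, it bounds the Kantorovich--Rubinstein error by a term of order $N^{-1/m}$ plus a geometrically decaying term. It assumes smoothness, a boundary condition on the Jacobian, and $h\gtrsim N^{-1/(m(m+2))}$. For Algorithm~1, their appendix gives a one-step estimate with a rate slightly slower than $N^{-1/(2m+2)}$, in which $k$ grows as a power of $N$. They expect consistency under weaker assumptions and stability at smaller bandwidths. They also report that very small bandwidths cause divergence in practice.

In this paper we prove the conclusion of that theorem for the derivative-free algorithm, with $k$ fixed, and we find the exact range of bandwidths in which it holds. There are two thresholds. For $m\geq 3$, and in the worst case over smooth targets, Algorithm~1 without truncation
\[
\text{is consistent}\iff h\gg N^{-1/m},\qquad\quad
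\text{has error }O(N^{-1/m})\iff h\gtrsim N^{-\frac{m+1}{m(m+2)}}.
\]
Both statements follow from upper and lower bounds that match in every dimension and for every $h$. Consistency extends to all Lipschitz maps, including \eqref{eq:expo}, which is neither injective nor of full rank. For Algorithm~2 we remove the conditions on the bandwidth, the smoothness and the boundary, and we gain a factor $\sqrt{\log N}$ when $m=2$.

The difficulty is that for fixed $k$ the nearest neighbor weights do not converge to the importance weights. They are right only on average, and only where the sampling density is nearly constant between neighboring points. That density is itself a noisy kernel estimate built from the previous weights. We show that the bias of the weights, tested against Lipschitz functions, is \emph{quadratic} in the gradient of the sampling density, and that this quadratic quantity obeys a closed recursion. For a single kernel bump the bias has a definite sign, which leads to the lower bound.

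Some later work has a similar aim in a different setting. \citet{Wang} fill the output space one point at a time and assess the fill distance numerically. \citet{Braun} resample with powers of nearest neighbor distances to balance the components of a constraint set. Their convergence theorem concerns the mean-field evolution of the component weights. The bias studied here is caused by the finiteness of the population.

Section~\ref{sec:algorithm} fixes the setting and recalls the two algorithms. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, except for the one on Lipschitz maps, which is proved in Appendix~\ref{sec:appendix}. Section~\ref{sec:examples} discusses the choice of $h$ and two examples.

\section{Mathematical Formulation and Algorithm Description}\label{sec:algorithm}

\subsection{Mathematical Formulation}

Let $\pa\subset\R^m$ be a compact box with volume $V>0$, diameter $D$ and shortest side $h_0$. Let $f:\pa\to\R^n$ be Lipschitz, and put $J=\sqrt{\det(Df^TDf)}$. We write $B(x,r)$ for a closed Euclidean ball, $\Gamma_m$ for the volume of the unit ball in $\R^m$, $\Hm$ for Hausdorff measure, and $f_\#$ for the image of a measure under $f$. The area formula \citep[Section~3.2.5]{Federer} states that, for measurable $u\ge0$,
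\begin{equation}\label{eq:area}
\int_\pa u(x)J(x)\,dx=\int_\M\ \sum_{x\in f^{-1}(y)}u(x)\ \Hm(dy).
\end{equation}
The target is a probability measure $\eta(dy)=\mu(y)\Hm(dy)$ on $\M$. Put $a=\mu\circ f$. If $f$ is one-to-one, then $\eta=f_\#\xi$, where $\xi$ has density $\rho=aJ$ on $\pa$.

When $J$ can be evaluated, approximating $\xi$ is a problem of importance sampling. Mixing a fixed density into the proposal to control the weights goes back to \citet{Hesterberg}. \citet{DP} prove uniform convergence of such kernel proposals and a central limit theorem for the resulting integrals. The closest result in our metric is that of \citet{CG}. They show that the importance sampling measure has Wasserstein error of order $N^{-1/m}$ for $m\ge3$, and they describe how the constant depends on the densities. Their proposal is fixed and smooth, and their weights are exact.

For nearest neighbor weights, \citet{PY} and \citet{EHY} prove laws of large numbers and central limit theorems on manifolds, and \citet{SP} bound the bias and variance of fixed-$k$ estimators of density functionals. These papers treat one sample from a given density. Here the density is random, becomes rough as $h\to0$, and is generated by the earlier weights.

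We write $\nu\phi=\int\phi\,d\nu$. The Kantorovich--Rubinstein distance between probability measures, and the bounded Lipschitz norm of a signed measure, are
\[
\W_1(\nu,\nu')=\sup_{\|\phi\|_\Lip\le1}(\nu\phi-\nu'\phi),\qquad
\|\omega\|_*=\sup_{\|\phi\|_\infty\le 1,\ \|\phi\|_\Lip\le1}\omega\phi .
\]
On $\pa$ we have $\W_1(\nu,\nu')\le\max\{1,D\}\|\nu-\nu'\|_*$.

\subsection{Algorithm Description}

Both algorithms are those of \citet{RZQ}. Let $\zeta$ be a $C^1$ probability density on $\R^m$ that is supported in $B(0,1)$ and is a nonincreasing function of $|x|$. The biweight, triweight and tricube kernels are examples. For $0<h\le h_0$ put $\zeta_h=h^{-m}\zeta(\cdot/h)$. The reflected kernel is $\tilde\zeta_h(x;y)=\sum_{y^*}\zeta_h(x-y^*)$. The sum is over the $3^m$ points obtained by keeping each coordinate of $y$ or reflecting it in one of the two corresponding faces of $\pa$. On $\pa\times\pa$ this kernel integrates to one in each variable and satisfies
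\begin{equation}\label{eq:kernel}
\tilde\zeta_h(x;y)+h|\nabla_x\tilde\zeta_h(x;y)|\le Ch^{-m}\I\{|x-y|\le h\}.
\end{equation}
It equals $\zeta_h(x-y)$ when $\dist(x,\partial\pa)\ge h$.

Fix $q\in(0,1)$, a truncation level $b\in[q/V,\infty]$, and integers $N>k\ge1$. Let $\hat\xi^{[0]}$ be the empirical measure of $N$ arbitrary points of $\pa$. Iteration $j\ge1$ has four steps.
\begin{enumerate}
\item \emph{Smoothing.} Form the density
\[
g_j=\frac{\min\{b,g_j^\circ\}}{\int_\pa\min\{b,g_j^\circ\}},\qquad
g_j^\circ(x)=\frac qV+(1-q)\int\tilde\zeta_h(x;y)\,\hat\xi^{[j-1]}(dy).
\]
\item \emph{Sampling.} Draw $X_1,\dots,X_N$ independently from $g_j$ and run the model at these points.
\item \emph{Reweighting.} Let $R_i$ be the $k$th smallest of the numbers $|f(X_i)-f(X_l)|$, $l\ne i$. Put
\[
\nu_j=\frac{\Gamma_m}{k}\sum_{i=1}^Na(X_i)R_i^m\,\delta_{X_i}\ \ \text{(Algorithm 1)},\qquad
\nu_j=\frac1N\sum_{i=1}^N\frac{\rho(X_i)}{g_j(X_i)}\,\delta_{X_i}\ \ \text{(Algorithm 2)}.
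\]
Set $Z_j=\nu_j(\pa)$ and $\xi^{[j]}=\nu_j/Z_j$. If $Z_j=0$, use equal weights.
\item \emph{Resampling.} Let $\hat\xi^{[j]}$ be the empirical measure of $N$ independent draws from $\xi^{[j]}$.
\end{enumerate}
Constant factors cancel in Step~3, so $\mu$ need not be normalized in practice. \citet{RZQ} count a point among its own neighbors, so their $k$ is our $k+1$. The denominator in Step~1 lies in $[q,1]$. Hence
\begin{equation}\label{eq:trunc}
q/V\le g_j\le g_j^\circ/q,\qquad |g_j(x)-g_j(x')|\le|g^\circ_j(x)-g^\circ_j(x')|/q .
\end{equation}

\section{Consistency and Convergence Analysis}\label{sec:results}

We use two levels of regularity, the second of which implies the first.
\begin{itemize}
\item[B1.] $f$ is Lipschitz and $\mu$ is continuous on $\M$.
\item[B2.] $f$ is one-to-one, $Df$ is Lipschitz and has rank $m$ throughout $\pa$, and $\mu$ is Lipschitz.
\end{itemize}
The rank condition is the one that \citet{RZQ} also impose when they discuss Algorithm~1. We need no boundary condition and no lower bound on $\mu$. Define
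\[
\alpha_*(N)=\begin{cases}N^{-1/2},&m=1,\\ N^{-1/2}\sqrt{\log(N+1)},&m=2,\\ N^{-1/m},&m\ge3,\end{cases}
\qquad\quad
\theta(N,h)=\min\big\{1,(Nh^m)^{-1-2/m}\big\},
\]
and $j_0=2+\lceil m/2\rceil$. All the statements below hold for every initial configuration. The first two are our main results.

\begin{theorem}\label{thm:upper}
Assume B2. There is a constant $C$, depending only on $\pa,f,\mu,\zeta,q,k$, such that Algorithm~1 satisfies
\[
\E\W_1(\hat\xi^{[j]},\xi)\le C\big(\alpha_*(N)+\theta(N,h)\big)
\]
for all $N>k$, $h\in(0,h_0]$, $b\in[q/V,\infty]$ and $j\ge j_0$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\pa=[0,1]^m$, let $f$ be the identity, and let $b=\infty$. For every $m,\zeta,q,k$ there are a smooth, strictly positive density $\mu$ and a constant $c>0$ such that Algorithm~1 satisfies
\[
\E\W_1(\hat\xi^{[j]},\xi)\ge c\big(\alpha_*(N)+\theta(N,h)\big)
\]
for all $N>k$, $h\in(0,1]$ and $j\ge j_0$.
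\end{theorem}

If $f$ is not injective, the target does not determine a distribution of the parameters, so we measure the error on $\M$.

\begin{theorem}\label{thm:lipschitz}
Assume B1, fix $\zeta,q,k,b$, and let $h=h_N\le h_0$ satisfy $Nh^m\to\infty$. Then Algorithm~1 satisfies
\[
\lim_{N\to\infty}\ \sup_{j\ge2}\ \E\W_1(f_\#\hat\xi^{[j]},\eta)=0 .
\]
\end{theorem}

By Theorem~\ref{thm:lower}, the condition $Nh^m\to\infty$ cannot be weakened when $b=\infty$. With exact weights, on the other hand, the term $\theta$ is absent.

\begin{theorem}\label{thm:exact}
Suppose that $f$ is Lipschitz and one-to-one and that $\rho\in L^2(\pa)$. There is a constant $C$, depending only on $\pa$, such that Algorithm~2 satisfies
\[
\E\W_1(\hat\xi^{[j]},\xi)\le Cq^{-1/2}\|\rho\|_{L^2}\,\alpha_*(N)
\]
for all $N$, all $h\in(0,h_0]$ and all $j\ge1$.
\end{theorem}

Theorem~\ref{thm:exact} already gives the rate in Theorem~1 of \citet{RZQ}, improved when $m=2$, with no bandwidth condition and no transient term. It is a short consequence of known tools, and we include it for comparison. The substance of the paper is in the other three theorems.

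Up to a constant, $Nh^m$ is the number of points within one bandwidth of a given point. When it is small, the offspring of a common parent lie close together and shorten one another's neighbor distances. The resulting loss of weight varies with the local density, so normalization does not remove it. Theorem~\ref{thm:lower} shows that further iterations do not remove it either.

The lower bound is a worst-case statement, and particular targets may do better. It is proved for $b=\infty$, the value used in the experiment with Algorithm~1 in \citet{RZQ}. We do not track how the constants depend on $f$. In particular, we do not quantify how much iteration improves the constant over a single reweighted uniform sample.

\section{Proofs}\label{sec:proofs}

Throughout we put
\[
s=N^{-1/m},\qquad \eps=s/h,\qquad\text{so that}\qquad \theta=\min\{1,\eps^{m+2}\},\qquad s\le C\alpha_*(N).
\]
The positive constants $c,C$ may change from line to line. They never depend on $N,h,j,b$, the initial points, or the sampling density. Similarly, $\kappa(r)$ stands for $C\exp(-cNr^m)$ with changing constants, so it absorbs any fixed power of $1+r/s$. We write $\|\cdot\|_2$ for the $L^2(\P)$ norm. In the estimates for Algorithm~1 we may assume that $N$ exceeds any given constant.

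Theorem~\ref{thm:upper} will follow from a recursion for the roughness of the sampling density,
\[
\En_j=s+s^2\,\E\int_\pa|\nabla g_j(x)|^2dx .
\]

\begin{proposition}\label{prop:key}
Assume B2 and $\eps\le1$. For Algorithm~1 and every $j\ge2$,
\begin{itemize}
\item[(i)] $\E\W_1(\hat\xi^{[j]},\xi)\le C(\alpha_*(N)+\En_j)$;
\item[(ii)] $\En_j\le C(s+\eps^2)$;
\item[(iii)] $\En_{j+1}\le C(s+\eps^{m+2}+\eps^2\En_j)$.
\end{itemize}
\end{proposition}

We prepare its proof with three lemmas about a single iteration. Fix a probability density $g\ge q/V$ on $\pa$, and let $X_1,\dots,X_N$ be independent with density $g$. Let $\nu$ be the measure of Algorithm~1 and $Z$ its mass. Let $L$ be the Lipschitz constant of $f$, and put
\[
d(x,x')=|f(x)-f(x')|,\qquad F_x(r)=\int_\pa\I\{d(x,x')\le r\}\,g(x')\,dx'.
\]
If $R(x)$ denotes the $k$th smallest of $d(x,X_2),\dots,d(x,X_N)$, then
\[
\P(R(x)>r)=Q(NF_x(r)),\qquad Q(u)=\P\big(\mathrm{Bin}(N-1,u/N)<k\big),
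\]
where we set $Q(u)=0$ for $u\ge N$. On $[0,N]$,
\[
-Q'(u)=\frac{N-1}{N}\binom{N-2}{k-1}\Big(\frac uN\Big)^{k-1}\Big(1-\frac uN\Big)^{N-1-k}.
\]
For large $N$, therefore, $Q$ is $C^2$ and nonincreasing on $[0,\infty)$, and $-Q'\ge c$ on any fixed compact subset of $(0,\infty)$. Moreover,
\begin{equation}\label{eq:Q}
\int_0^\infty Q(u)\,du=k,\qquad Q(u)+|Q'(u)|+|Q''(u)|\le Ce^{-u/2}.
\end{equation}
The first identity holds because each of the $k$ binomial probabilities in $Q$ integrates to one.

For $x\in\pa$ and $r\le D$, the set $\pa\cap B(x,r)$ has volume at least $cr^m$. Hence $F_x(r)\ge cr^m$ for $r\le LD$. Since $R(x)\le LD$, we obtain, for every $r\geq 0$ and each fixed $p>0$,
\begin{equation}\label{eq:tail}
\P(R(x)>r)\le\kappa(r),\qquad \E R(x)^p\le Cs^p .
\end{equation}
The same bounds hold for the $(k+1)$th neighbor.

The first lemma needs no upper bound on $g$. Its part (iii) uses the familiar combination of the Efron--Stein inequality with the cone argument of \citet{Stone}; compare \citet{SP}. For the Efron--Stein and bounded differences inequalities, see \citet[Theorems 3.1 and 6.2]{BLM}.

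\begin{lemma}\label{lem:weights}
Assume B1.
\begin{itemize}
\item[(i)] We always have $Z\le C$. For $x\in\pa$ and $t>0$,
\[
\|\nu(B(x,t))\|_2\le C(t+s)^m\sup_{\pa\cap B(x,t)}a .
\]
\item[(ii)] Let $\mathcal K\subset\M$ be compact with $\Hm(\mathcal K)>0$, and let $\mathcal U$ be a neighborhood of $\mathcal K$ in $\M$. Then $\sum_{i:f(X_i)\in\mathcal U}R_i^m\ge c$ with probability at least $1-Ce^{-cN}$, where the constants depend on $\mathcal K$ and $\mathcal U$. In particular, $\P(Z<c)\le Ce^{-cN}$.
\item[(iii)] For bounded measurable $\phi$, we have $\Var(\nu\phi)\le CN^{-1}\int a^2\phi^2g$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $B_i=\{u\in\pa:|u-X_i|<R_i/(2L)\}$ has volume at least $cR_i^m$. No point $u$ lies in more than $k$ of these sets. Indeed, choose $i$ with the largest $R_i$ among the sets containing $u$. Every other such index $l$ has $d(X_i,X_l)<R_i$, and at most $k-1$ indices $l\ne i$ have that property. Thus $\sum_iR_i^m\le C$, and so $Z\le C$.

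Let $T(u)$ be the Euclidean distance from $u$ to its $(k+1)$th closest sample point. As in \eqref{eq:tail}, $\P(T(u)\ge r)\le\kappa(r)$. We have $R_i\le L(|u-X_i|+T(u))$, so $u\in B_i$ implies $|u-X_i|\le T(u)$. Therefore
\[
\sum_{i:X_i\in B(x,t)}R_i^m\le C\int_\pa\I\{T(u)\ge|u-x|-t\}\,du .
\]
By Minkowski's inequality, the $L^2$ norm of the right side is at most $\int\kappa\big((|u-x|-t)_+\big)du\le C(t+s)^m$.

(ii) The set $\mathcal K$ has positive Hausdorff content. Hence a maximal subset of $\mathcal K$ with mutual distances greater than $2r$ has at least $cr^{-m}$ elements. Taking $r$ to be a small fixed multiple of $s$, we obtain $4N$ disjoint balls $B(y,r)$ centered in $\mathcal K$. For large $N$ they meet $\M$ only within $\mathcal U$. Under the law of $f(X_1)$, at least $2N$ of them have probability at most $1/(2N)$, and every $B(y,r/2)$ has probability at least $c/N$.

Let $S$ count those of the $4N$ balls that contain exactly one output, with that output lying in $B(y,r/2)$. Then $\E S\ge 2N\cdot c\,(1-\frac1{2N})^{N-1}\ge cN$. Moving one sample point changes $S$ by at most $2$. The bounded differences inequality gives $\P(S\le \E S-t)\le e^{-t^2/(2N)}$, so $S\ge cN$ with probability at least $1-e^{-cN}$. Each ball counted by $S$ supplies an index with $R_i\ge r/2$. This proves the first claim. For the second, take $\mathcal K=\{\mu\ge2a_0\}$ and $\mathcal U=\{\mu>a_0\}$ with $a_0>0$ small.

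(iii) Put $\varphi=a\phi$. For $i<N$, let $\tilde R_i$ be the value of $R_i$ after $X_N$ is deleted. Then $R_i\le\tilde R_i$, with equality unless $i$ belongs to $I=\{i<N:d(X_i,X_N)<\tilde R_i\}$.

Cover $\R^n$ by $C$ cones with apex $f(X_N)$ and angular diameter at most $\pi/3$. Among the indices in $I$ whose outputs lie in one cone, let $i$ be the one farthest from the apex. All the others satisfy $d(X_i,X_l)\le d(X_i,X_N)<\tilde R_i$, so there are at most $k-1$ of them. Hence $\#I\le C$.

The Efron--Stein inequality bounds the variance of a symmetric statistic by $N$ times the mean squared effect of deleting $X_N$. Thus
\[
\Var(\nu\phi)\le CN\Big(\E\varphi(X_N)^2R_N^{2m}+\E\sum_{i\in I}\varphi(X_i)^2\tilde R_i^{2m}\Big).
\]
Let $R_i^+\ge\tilde R_i$ be the $(k+1)$th neighbor distance in the full sample. By exchangeability, the last expectation is at most
\[
\E\Big[\varphi(X_1)^2(R_1^+)^{2m}\,\#\{l\ne1:d(X_1,X_l)<R_1^+\}\Big]\le k\,\E\varphi(X_1)^2(R_1^+)^{2m}.
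\]
By \eqref{eq:tail}, both expectations are at most $CN^{-2}\int\varphi^2g$.
\end{proof}

The next lemma is the Fourier argument of \citet{BL}, written for signed measures.

\begin{lemma}\label{lem:fourier}
Let $\omega$ be a random signed measure on $\pa$. Suppose that $\E|\omega|(\pa)\le A$, and that $\E(\omega\phi)^2\le A^2\|\phi\|_\infty^2/N$ for all bounded measurable $\phi$. Then $\E\|\omega\|_*\le CA\,\alpha_*(N)$, where $C$ depends only on $\pa$.
\end{lemma}

\begin{proof}
Let $\|\phi\|_\infty,\|\phi\|_\Lip\le1$. Extend $\phi$ by reflection to the torus whose periods are twice the sides of $\pa$. Let $\chi_z$, $z\in\mathbb Z^m$, be the characters of this torus. The Fourier coefficients of $\phi$ satisfy $\sum_z(1+|z|^2)|\hat\phi_z|^2\le C$. Convolution with a Gaussian of variance $s^2$ changes $\phi$ by at most $Cs$. By Cauchy--Schwarz,
\[
\|\omega\|_*\le Cs\,|\omega|(\pa)+C\Big(\sum_z\frac{e^{-cs^2|z|^2}}{1+|z|^2}\,|\omega\chi_z|^2\Big)^{1/2}.
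\]
Now take expectations and use Jensen's inequality. The sum $\sum_ze^{-cs^2|z|^2}/(1+|z|^2)$ is $O(1)$, $O(\log(N+1))$ or $O(s^{2-m})$ according as $m=1$, $m=2$ or $m\ge3$.
\end{proof}

We turn to the bias. The mean measure $\E\nu$ has density $a\,(J+\beta)$, where
\[
\beta(x)=\frac{\Gamma_m}{k}\,Ng(x)\,\E R(x)^m-J(x).
\]
Define
\[
w(x,x')=\P\big(R(x)>d(x,x')\big),\qquad \gamma(x)=s+\exp\big(-c_0N\dist(x,\partial\pa)^m\big),
\]
where $c_0>0$ is a sufficiently small constant. Note that $\int_\pa\gamma\le Cs$. Finally, let
\begin{equation}\label{eq:Lambda}
\Lambda(\phi)=\frac N2\iint_{\pa\times\pa}\phi(x)\,\big[w(x,x')-w(x',x)\big]\,\big[g(x)-g(x')\big]\,dx\,dx' .
\end{equation}

\begin{lemma}\label{lem:bias}
Assume B2, and let $g$ be Lipschitz.
\begin{itemize}
\item[(i)] If $\|\phi\|_\infty,\|\phi\|_\Lip\le1$, then $\big|k\int\phi\beta-\Lambda(J\phi)\big|\le C\big(s+\int|\phi|\gamma g\big)$.
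\item[(ii)] $\displaystyle\int\beta^2+\|\E\nu-\xi\|_*\le C\Big(s^2\int|\nabla g|^2+\int\gamma g^2\Big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Under B2, $J$ is Lipschitz and bounded below, and $d(x,x')$ is comparable to $|x-x'|$. In particular $w(x,x')\le\kappa(|x-x'|)$. Let $\vol_x(r)$ be the volume of $\{x'\in\pa:d(x,x')\le r\}$. Then
\begin{equation}\label{eq:vol}
|J(x)\vol_x(r)-\Gamma_mr^m|\le Cr^m\big(r+\I\{\dist(x,\partial\pa)\le Cr\}\big).
\end{equation}
To see this, note that $d(x,x')=|Df(x)(x'-x)|+O(|x-x'|^2)$. If $r$ is small and the indicator vanishes, the set therefore lies between the two ellipsoids $\{x':|Df(x)(x'-x)|\le r\pm Cr^2\}$. In the remaining cases the bound $\vol_x(r)\le Cr^m$ suffices. The same estimate holds for the set defined by $d(x,x')<r$.

By Fubini's theorem, $\int w(x,x')dx'$ is the expected volume of $\{d(x,\cdot)<R(x)\}$. So \eqref{eq:tail} and \eqref{eq:vol} give
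\begin{equation}\label{eq:id1}
NJ(x)\int w(x,x')\,dx'=N\Gamma_m\E R(x)^m+O(\gamma(x)).
\end{equation}

Next, for a unit vector $u$, the derivative of $t\mapsto d(x,x+tu)^2$ is $2t|Df(x)u|^2+O(t^2)$. This is positive for small $t>0$, uniformly in $x$ and $u$. Hence there is $r_0>0$ such that each level set $\{d(x,\cdot)=r\}$ with $r\le r_0$ meets every ray from $x$ at most once. Thus $F_x$ is continuous on $[0,r_0]$, and
\[
N\int_{\{d(x,\cdot)\le r_0\}}w(x,x')g(x')\,dx'=\int_0^{NF_x(r_0)}Q(u)\,du .
\]
Since $F_x(r_0)\ge c$, it follows from \eqref{eq:Q} that
\begin{equation}\label{eq:id2}
N\int w(x,x')g(x')\,dx'=k+O(e^{-cN}).
\end{equation}
Multiply \eqref{eq:id1} by $g(x)$ and \eqref{eq:id2} by $J(x)$, and subtract. As $g\ge q/V$, we get
\begin{equation}\label{eq:beta}
k\beta(x)=NJ(x)\int w(x,x')\big[g(x)-g(x')\big]dx'+O\big(\gamma(x)g(x)\big).
\end{equation}

(i) Put $\Phi=J\phi$. Exchanging $x$ and $x'$ and averaging the two expressions gives
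\[
N\iint\Phi(x)w(x,x')[g(x)-g(x')]
=\Lambda(\Phi)+\frac N2\iint[\Phi(x)-\Phi(x')]\,w(x',x)\,[g(x)-g(x')].
\]
The last term is at most $Ns\iint\kappa(|x-x'|)[g(x)+g(x')]\le Cs$ in absolute value. Together with \eqref{eq:beta}, this proves (i).

(ii) Let
\[
\Omega(x)=N\int_\pa e^{-c_0N|u-x|^m}|g(u)-g(x)|\,du .
\]
Since $\pa$ is convex, $\int_{\pa\cap(\pa-v)}[g(x+v)-g(x)]^2dx\le|v|^2\int_\pa|\nabla g|^2$ for every $v$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:Omega}
\int\Omega^2\le Cs^2\int|\nabla g|^2 .
\end{equation}
By \eqref{eq:beta} we have $|\beta|\le C(\Omega+\gamma g)$. Since $\gamma\le2$, the bound on $\int\beta^2$ follows.

Now let $r=d(x,x')$. Both $F_x(r)$ and $F_{x'}(r)$ are at least $cr^m$, so \eqref{eq:Q} yields
\[
|w(x,x')-w(x',x)|\le\kappa(r)\,N|F_x(r)-F_{x'}(r)|.
\]
Comparing $g$ with the constant $g(x)$ on both balls, we find
\[
|F_x(r)-F_{x'}(r)|\le2\int_{\pa\cap B(x,Cr)}|g(u)-g(x)|\,du+g(x)\,|\vol_x(r)-\vol_{x'}(r)| .
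\]
Because $1/J$ is Lipschitz, the difference of the volumes is bounded by the right side of \eqref{eq:vol} with a larger $C$. If $c_0$ is small enough, it follows that
\[
|w(x,x')-w(x',x)|\le\kappa(|x-x'|)\big(\Omega(x)+\gamma(x)g(x)\big).
\]
Inserting this in \eqref{eq:Lambda} gives
\[
|\Lambda(\Phi)|\le C\|\Phi\|_\infty\int(\Omega+\gamma g)\,\Omega\le C\|\Phi\|_\infty\int(\Omega^2+\gamma g^2).
\]
Finally, $(\E\nu-\xi)\phi=\int a\phi\,\beta$, and $a$ is Lipschitz. Apply (i) to a constant multiple of $a\phi$, and use \eqref{eq:Omega} together with $s+\int\gamma g\le C\int\gamma g^2$.
\end{proof}

We now apply these lemmas to the iteration, conditionally on $g_j$. Write $\bar\nu_j=\E[\nu_j\mid g_j]$, and let $\beta_j$ be the function $\beta$ for $g=g_j$. The identity $\xi^{[j]}-\xi=(\nu_j-\xi)+(1-Z_j)\xi^{[j]}$ shows that
\begin{equation}\label{eq:normalize}
\|\xi^{[j]}-\xi\|_*\le2\|\nu_j-\xi\|_* .
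\end{equation}

The next three estimates for Algorithm~1 need only B1. First, Lemmas~\ref{lem:weights} and~\ref{lem:fourier} give
\begin{equation}\label{eq:fluct}
\E\|\hat\xi^{[j]}-\xi^{[j]}\|_*+\E\|\nu_j-\bar\nu_j\|_*\le C\alpha_*(N).
\end{equation}
Second, Lemma~\ref{lem:weights}(i) and (ii) give, for $j\ge1$,
\begin{equation}\label{eq:mass}
\|\xi^{[j]}(B(x,t))\|_2\le C(t+s)^m\sup_{\pa\cap B(x,t)}a+Ce^{-cN}.
\end{equation}
Third, suppose that $\eps\le1$, that is, $1/N\le h^m$. For $B=B(x,2h)$,
\[
\E\hat\xi^{[j]}(B)^2\le\E\xi^{[j]}(B)^2+N^{-1}\E\xi^{[j]}(B)\le Ch^{2m}.
\]
By \eqref{eq:kernel} and \eqref{eq:trunc}, this implies that for all $j\ge2$ and $x\in\pa$,
\begin{equation}\label{eq:apriori}
\E g_j(x)^2\le C,\qquad \E\big\|g_j|_{\pa\cap B(x,h)}\big\|_\Lip^2\le Ch^{-2}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Part (ii) is immediate from \eqref{eq:apriori}. By Lemma~\ref{lem:bias}(ii), \eqref{eq:apriori} and $\int\gamma\le Cs$,
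\begin{equation}\label{eq:biasj}
\E\int\beta_j^2+\E\|\bar\nu_j-\xi\|_*\le C\En_j,\qquad j\ge2 .
\end{equation}
Together with \eqref{eq:normalize} and \eqref{eq:fluct}, this proves (i).

For (iii), let $\psi_x(y)=\nabla_x\tilde\zeta_h(x;y)$, so that $\nabla g^\circ_{j+1}(x)=(1-q)\,\hat\xi^{[j]}\psi_x$. By \eqref{eq:kernel} and \eqref{eq:mass}, the resampling step contributes
\begin{equation}\label{eq:resample}
s^2\,\E|\hat\xi^{[j]}\psi_x-\xi^{[j]}\psi_x|^2\le s^2N^{-1}\E\xi^{[j]}|\psi_x|^2\le C\eps^{m+2}.
\end{equation}
Since $\|\psi_x\|_\infty\le CN^2$, Lemma~\ref{lem:weights}(ii) gives $\E|\xi^{[j]}\psi_x|^2\le C\,\E|\nu_j\psi_x|^2+Ce^{-cN}$. Decompose
\[
\nu_j\psi_x=(\nu_j-\bar\nu_j)\psi_x+\int\psi_x\,a\beta_j+\xi\psi_x .
\]
Bound the first term by Lemma~\ref{lem:weights}(iii) and \eqref{eq:apriori}, and the second by Cauchy--Schwarz. With $a_x=\sup_{\pa\cap B(x,h)}a$, the result is
\begin{equation}\label{eq:local}
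s^2\,\E|\xi^{[j]}\psi_x|^2\le Ca_x^2\Big(\eps^{m+2}+\eps^2h^{-m}\,\E\int_{\pa\cap B(x,h)}\beta_j^2\Big)+Cs^2|\xi\psi_x|^2+Ce^{-cN}.
\end{equation}
The kernel integrates to one in $y$, so $\int_\pa\psi_x(y)dy=0$. Hence
\[
|\xi\psi_x|=\Big|\int\psi_x(y)[\rho(y)-\rho(x)]\,dy\Big|\le C.
\]
Integrate \eqref{eq:resample} and \eqref{eq:local} over $x$, and use \eqref{eq:trunc} and \eqref{eq:biasj}. This gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\eps>1$, then $\theta=1$ and the bound $\W_1\le D$ suffices. Let $\eps\le1$. Start from Proposition~\ref{prop:key}(ii) at iteration $j-i$ and apply part (iii) $i$ times. This gives
\[
\En_j\le C_i\,(s+\eps^{m+2}+\eps^{2+2i}),\qquad j\ge2+i .
\]
Taking $i=\lceil m/2\rceil$ and $i=\lceil m/2\rceil-1$, we obtain
\begin{equation}\label{eq:final}
\En_j+\eps^2\En_{j-1}\le C(s+\theta),\qquad j\ge j_0 .
\end{equation}
The theorem now follows from Proposition~\ref{prop:key}(i).
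\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Given $g_j$, the measure $\nu_j$ has mean $\xi$, and
\[
\Var(\nu_j\phi\mid g_j)\le \frac{\|\phi\|_\infty^2}{N}\int\frac{\rho^2}{g_j}\le \frac{\|\phi\|_\infty^2}{N}\cdot\frac Vq\|\rho\|_{L^2}^2 .
\]
Apply Lemma~\ref{lem:fourier} to $\nu_j-\xi$ with $A=2\sqrt{V/q}\,\|\rho\|_{L^2}\ge2$, and to $\hat\xi^{[j]}-\xi^{[j]}$ with $A=2$. Then use \eqref{eq:normalize}.
\end{proof}

It remains to prove the lower bound. For the rest of this section, $\pa=[0,1]^m$, $f$ is the identity and $b=\infty$. Thus $J=1$ and $a=\rho=\mu$. We shall compare the bias in two regions of different density.

For $\delta\in(0,1/2)$, choose a smooth positive probability density $\rho$, depending only on the first coordinate, with
\[
\rho=\delta\ \text{ if }x^1\le0.3,\qquad \rho\ge1\ \text{ if }0.45\le x^1\le0.55,\qquad \rho=\delta^2\ \text{ if }x^1\ge0.7 .
\]
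This can be done with $\|\rho\|_\infty$ and $\|\rho\|_\Lip$ bounded independently of $\delta$. The constants in the preceding estimates are then independent of $\delta$ as well. (For the lower bound on $Z$, use a fixed set $\mathcal K$ inside the middle slab.)

For $\sigma\in\{\delta,\delta^2\}$, let $x_\sigma$ be the center of the outer slab on which $\rho=\sigma$. Put $\ell=1/100$, so that $B(x_\sigma,15\ell)$ lies in that slab. Let $\phi_\sigma(x)=(4\ell-|x-x_\sigma|)_+$.

\begin{lemma}\label{lem:lower}
There are constants $c,C$ independent of $\delta$, and a number $N_0(\delta)$, such that for $N\ge N_0(\delta)$, $h\le\ell$, $j\ge j_0$ and $\sigma\in\{\delta,\delta^2\}$,
\[
(c\sigma-C\sigma^{3/2})\,\theta-Cs\ \le\ -\E\int\phi_\sigma\beta_j\ \le\ C\sigma\theta+Cs .
\]
\end{lemma}

\begin{proof}
On the support of $\phi_\sigma$ we have $\gamma\le Cs$. So Lemma~\ref{lem:bias}(i) gives
\[
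k\int\phi_\sigma\beta_j=\Lambda(\phi_\sigma)+O(s).
\]
Write $v=x'-x$ and $r=|v|$. The pairs with $r>\ell$ contribute $O(Ne^{-cN})$ to $\Lambda(\phi_\sigma)$. For the remaining pairs, every ball used below lies in $B(x_\sigma,15\ell)$, and the reflections in the kernel play no role.

Let $\pi=\xi^{[j-1]}$, and let $X_1',\dots,X_N'$ be the points resampled from it. Given $\pi$, they are independent with law $\pi$. By \eqref{eq:mass}, for $N\ge N_0(\delta)$,
\begin{equation}\label{eq:masssigma}
\|\pi(B(z,u))\|_2\le C\sigma(u+s)^m\qquad\text{whenever }B(z,u)\subset B(x_\sigma,15\ell).
\end{equation}
Put $K_r=(1-q)\,\zeta_h*\I_{B(0,r)}$ and $u_r=qN\Gamma_mr^m$. Then $0\le K_r\le1$ and
\[
NF_x(r)=u_r+\sum_{l=1}^NK_r(x-X_l'),
\]
and the same holds at $x'$. We single out the first resampled point by setting
\begin{gather*}
t=K_r(x-X_1'),\qquad t'=K_r(x'-X_1'),\qquad \Delta=\zeta_h(x-X_1')-\zeta_h(x'-X_1'),\\
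Y=\sum_{l\ge2}K_r(x-X_l'),\qquad Y'=\sum_{l\ge2}K_r(x'-X_l').
\end{gather*}
Then
\[
w(x,x')-w(x',x)=Q(u_r+Y+t)-Q(u_r+Y'+t')=A_1+A_2+A_3,
\]
where
\begin{gather*}
A_1=Q(u_r+t)-Q(u_r+t'),\qquad A_2=Q(u_r+Y)-Q(u_r+Y'),\\
A_3=\Big(\int_0^Y\!\!\int_0^t-\int_0^{Y'}\!\!\int_0^{t'}\Big)Q''(u_r+y+z)\,dz\,dy .
\end{gather*}
By \eqref{eq:Q},
\begin{equation}\label{eq:A}
|A_1|\le\kappa(r)|t-t'|,\quad |A_2|\le\kappa(r)|Y-Y'|,\quad |A_3|\le\kappa(r)\big(Y|t-t'|+t'|Y-Y'|\big).
\end{equation}
Expand $g_j(x)-g_j(x')$ in \eqref{eq:Lambda} as a sum over the resampled points. By exchangeability,
\begin{equation}\label{eq:T}
\E\Lambda(\phi_\sigma)=\frac{1-q}{2}(T_1+T_2+T_3)+O(s),\qquad
T_i=N\iint_{r\le\ell}\phi_\sigma(x)\,\E[A_i\Delta]\,dx\,dv .
\end{equation}

\emph{The term $T_1$.} A convolution of two radially nonincreasing functions is radially nonincreasing. Thus $K_r$ and $\zeta_h$ are both radially nonincreasing. It follows that $(t-t')\Delta\ge0$, and hence $A_1\Delta\le0$, everywhere. For fixed $v$ and $X_1'$, scaling gives $\int_{\R^m}(t-t')\Delta\,dx=(1-q)\,I(r/h)$. Here, for a unit vector $\mathbf e$ and $\zeta^\tau=\zeta*\I_{B(0,\tau)}$,
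\[
I(\tau)=\int[\zeta^\tau(x)-\zeta^\tau(x+\tau\mathbf e)]\,[\zeta(x)-\zeta(x+\tau\mathbf e)]\,dx
=2\Big(\int_{B(0,\tau)}W-\int_{B(\tau\mathbf e,\tau)}W\Big),
\]
with $W=\zeta*\zeta$. We claim that
\begin{equation}\label{eq:I}
c\min\{1,\tau^{m+2}\}\le I(\tau)\le C\min\{1,\tau^{m+2}\},\qquad\tau>0.
\end{equation}
The first formula gives $\tau^{-m-2}I(\tau)\to\Gamma_m\int(\mathbf e\cdot\nabla\zeta)^2>0$ as $\tau\to0$. The second gives $I(\tau)\to1$ as $\tau\to\infty$. Since $I$ is continuous, it remains to check that it is positive. The sets $B(0,\tau)\setminus B(\tau\mathbf e,\tau)$ and $B(\tau\mathbf e,\tau)\setminus B(0,\tau)$ have equal volume. We have $W\ge W(\tau\mathbf e)$ on the first and $W\le W(\tau\mathbf e)$ on the second. The first inequality is strict near the origin, because $W(0)>W(\tau\mathbf e)$ by the equality case of Cauchy--Schwarz. This proves \eqref{eq:I}.

Write $-T_1=\E\chi(X_1')=\E\pi\chi$, where $\chi(z)$ is the value of $N\iint_{r\le\ell}\phi_\sigma(x)|A_1\Delta|\,dx\,dv$ at $X_1'=z$. If $\Delta\ne0$, then $|x-z|\le h+r\le2\ell$. So $\chi$ vanishes outside $B(x_\sigma,6\ell)$. By \eqref{eq:A} and \eqref{eq:I},
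\[
\chi\le N\int\kappa(|v|)\,I(|v|/h)\,dv\le C\theta .
\]
If $z\in B(x_\sigma,\ell)$, then $\phi_\sigma(x)\ge\ell$ wherever $\Delta\neq0$. If also $s\le r\le2s$, then $-Q'\ge c$ on $[u_r,u_r+1]$. Hence, for such $z$,
\[
\chi(z)\ge cN\int_{s\le|v|\le2s}I(|v|/h)\,dv\ge c\,\theta .
\]
Lemma~\ref{lem:weights}(ii) and the bound $Z_{j-1}\le C$ give $\E\pi(B(x_\sigma,\ell))\ge c\sigma$. Also, \eqref{eq:masssigma} gives $\E\pi(B(x_\sigma,6\ell))\le C\sigma$. We conclude that
\begin{equation}\label{eq:T1}
c\sigma\theta\le-T_1\le C\sigma\theta .
\end{equation}

In the rest of this proof, $\lesssim$ hides a factor $C(1+r/s)^C$, which $\kappa(r)$ absorbs. Recall that $N\int\kappa(|v|)\,dv\le C$.

\emph{The terms $T_2$ and $T_3$ when $h<s$.} Here $\theta=1$. By \eqref{eq:A}, $|A_2|+|A_3|\le\kappa(r)(Y+Y')$. When $\Delta\ne0$, only the points $X'_l$ within distance $2h+3r$ of $X_1'$ contribute to $Y+Y'$, and each contributes at most $2$. Since $\int|\Delta|\,dx\le2$ for fixed $v$,
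\[
\int\phi_\sigma(x)\,\E\big[(Y+Y')|\Delta|\big]dx\le CN\,\E\int_{B(x_\sigma,6\ell)}\pi\big(B(z,2h+3r)\big)\,\pi(dz).
\]
Cover $B(x_\sigma,6\ell)$ by $CN$ balls of radius $s$ centered in it. By Cauchy--Schwarz and \eqref{eq:masssigma}, the right side is at most $CN^2\sigma^2s^m(s+r)^m\lesssim\sigma^2$. Hence $|T_2|+|T_3|\le C\sigma^2\theta$.

\emph{The terms $T_2$ and $T_3$ when $h\ge s$.} Here $\theta=\eps^{m+2}$ and $Nh^m=\eps^{-m}$. For all $z$,
\[
K_r\lesssim\eps^m,\qquad|K_r(x-z)-K_r(x'-z)|\lesssim\eps^{m+1},\qquad|\Delta|\lesssim\eps h^{-m}.
\]
Only resampled points in $B(x,h+2r)$ contribute to $t,t',\Delta,Y,Y'$. By \eqref{eq:masssigma}, the mass $p=\pi(B(x,h+2r))$ satisfies $\|p\|_2\lesssim\sigma h^m$. Conditional independence gives
\[
\E\big[(Y|t-t'|+t'|Y-Y'|)\,|\Delta|\big]\lesssim N\eps^{2m+2}h^{-m}\,\E p^2\lesssim\sigma^2\theta .
\]
Thus $|T_3|\le C\sigma^2\theta$.

For $T_2$, put $\bar\pi=\zeta_h*\pi$. For $x\in B(x_\sigma,6\ell)$ we have $\nabla\bar\pi(x)=\pi\psi_x$, $a_x=\sigma$ and $\xi\psi_x=0$. Apply \eqref{eq:local} at iteration $j-1\ge2$, and then \eqref{eq:biasj} and \eqref{eq:final}. For $N\ge N_0(\delta)$ this yields
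\[
\mathcal G:=s^2\,\E\int_{B(x_\sigma,6\ell)}|\nabla\bar\pi|^2\le C\sigma^2(\theta+s).
\]
Given $\pi$, the variables $A_2$ and $\Delta$ are independent, and $\E[\Delta\mid\pi]=\bar\pi(x)-\bar\pi(x')$. Therefore
\[
|\E[A_2\Delta]|\le\kappa(r)\,\E\big[|Y-Y'|\,|\bar\pi(x)-\bar\pi(x')|\big].
\]
Moreover, $\E\Var(Y-Y'\mid\pi)\lesssim N\eps^{2m+2}\,\E p\lesssim\sigma\theta$, and
\[
\E[Y-Y'\mid\pi]=(1-q)(N-1)\int_{B(0,r)}[\bar\pi(x+u)-\bar\pi(x'+u)]\,du .
\]
For fixed $v$, the translation estimate used for \eqref{eq:Omega} now gives
\[
\E\int_{B(x_\sigma,4\ell)}[\bar\pi(x)-\bar\pi(x')]^2dx\lesssim\mathcal G,\qquad
\E\int_{B(x_\sigma,4\ell)}(Y-Y')^2dx\lesssim\sigma\theta+\mathcal G .
\]
By Cauchy--Schwarz, $|T_2|\le C\sqrt{\mathcal G(\sigma\theta+\mathcal G)}\le C\sigma^{3/2}(\theta+s)$.

In both cases $|T_2|+|T_3|\le C\sigma^{3/2}\theta+Cs$. The lemma follows from \eqref{eq:T} and \eqref{eq:T1}.
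\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\phi=\delta^{-2}\phi_{\delta^2}-\delta^{-1}\phi_\delta$. The two tent functions are translates of each other, so $\xi\phi=0$. For $N\ge N_0(\delta)$ and $h\le\ell$, Lemma~\ref{lem:lower} gives
\[
\E\nu_j\phi=\E\int\phi_{\delta^2}\beta_j-\E\int\phi_\delta\beta_j\ge(c\delta-C\delta^{3/2})\,\theta-Cs .
\]
Fix $\delta$ so small that the coefficient of $\theta$ is positive. From now on constants may depend on $\delta$. We have $\nu_j\phi=Z_j(\xi^{[j]}\phi-\xi\phi)\le C\,\W_1(\xi^{[j]},\xi)$. Also, by Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E\W_1(\xi^{[j]},\xi)\le\E\W_1(\hat\xi^{[j]},\xi).
\end{equation}
Hence
\begin{equation}\label{eq:low1}
\E\W_1(\hat\xi^{[j]},\xi)\ge c\,\theta-Cs .
\end{equation}
If $N<N_0(\delta)$ or $h>\ell$, then $\theta\le Cs$. So \eqref{eq:low1} holds in these cases too, after enlarging $C$.

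Next, given $\xi^{[j]}$, couple each resampled point optimally with a point of law $\xi$, independently across the points. The new points form an independent sample from $\xi$. Call their empirical measure $\xi_N$. Then $\E\W_1(\hat\xi^{[j]},\xi_N)\le\E\W_1(\xi^{[j]},\xi)$, and \eqref{eq:jensen} gives
\[
\E\W_1(\xi_N,\xi)\le2\,\E\W_1(\hat\xi^{[j]},\xi).
\]
For the uniform law on $[0,1]^m$, the expected $\W_1$ error of the empirical measure is at least $c\alpha_*(N)$. For $m=2$ this is the theorem of \citet{AKT}. For $m=1$ it follows by testing with $\phi(x)=x$, and for $m\ge3$ by testing with the distance to the sample. Our $\xi$ is the image of the uniform law under a bi-Lipschitz change of the first coordinate, so the same bound holds for $\xi$. Thus
\begin{equation}\label{eq:low2}
\E\W_1(\hat\xi^{[j]},\xi)\ge c\,\alpha_*(N).
\end{equation}
Since $s\le C\alpha_*(N)$, adding a large multiple of \eqref{eq:low2} to \eqref{eq:low1} completes the proof.
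\end{proof}

\section{Examples}\label{sec:examples}

We first spell out what the theorems say about the choice of $h$. The term $\theta$ is $O(\alpha_*(N))$ exactly when $h\gtrsim N^{-1/m}\alpha_*(N)^{-1/(m+2)}$. The table compares this with the condition in Theorem~1 of \citet{RZQ}. When $b=\infty$, the last two rows are necessary as well as sufficient in the worst case over targets.

\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|ccc}
 & $m=1$ & $m=2$ & $m\ge3$\\ \hline
Algorithm 2, earlier condition & $h\gtrsim N^{-1/6}$ & $h\gtrsim N^{-1/8}(\log N)^{1/4}$ & $h\gtrsim N^{-\frac1{m(m+2)}}$\\
Algorithm 2, rate $\alpha_*(N)$ & any $h$ & any $h$ & any $h$\\
Algorithm 1, rate $\alpha_*(N)$ & $h\gtrsim N^{-5/6}$ & $h\gtrsim N^{-3/8}(\log N)^{-1/8}$ & $h\gtrsim N^{-\frac{m+1}{m(m+2)}}$\\
Algorithm 1, consistency & $h\gg N^{-1}$ & $h\gg N^{-1/2}$ & $h\gg N^{-1/m}$
\end{tabular}
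\end{center}

A single neighbor suffices for all of these rates, and no truncation is needed. The two models below are among those simulated by \citet{RZQ}.

\begin{example}[Torus]
Let
\[
f(x^1,x^2)=\big((r_1+r_2\cos x^1)\cos x^2,\ (r_1+r_2\cos x^1)\sin x^2,\ r_2\sin x^1\big),\qquad 0<r_2<r_1,
\]
and let $\mu$ be Lipschitz. On a rectangle with sides shorter than $2\pi$, B2 holds. With $k=1$ and $h=N^{-3/8}$, three iterations of Algorithm~1 give an error $O(\sqrt{\log N/N})$ and use no derivatives. On the full square $[0,2\pi]^2$, where opposite sides have the same image, Theorem~\ref{thm:lipschitz} gives consistency.
\end{example}

\begin{example}[Exponential model]
The map \eqref{eq:expo} is symmetric in its two arguments, and its Jacobian vanishes on the diagonal. It therefore violates both the injectivity and the rank assumption in the earlier analysis of Algorithm~1. It satisfies B1 with constant $\mu$. By Theorem~\ref{thm:lipschitz}, the outputs converge to the uniform distribution on $\M$ whenever $Nh^2\to\infty$. On a rectangle that avoids the diagonal, B2 holds and Theorem~\ref{thm:upper} supplies the rate.
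\end{example}

\appendix
\section{Appendix}\label{sec:appendix}

Here we prove Theorem~\ref{thm:lipschitz}. Let $j=j_N\ge2$ be any sequence, and write $g=g_j$. Since $\eps\to0$, the estimates \eqref{eq:fluct} and \eqref{eq:apriori} are available. Inequality \eqref{eq:normalize} holds equally for the image measures, with $\eta$ in place of $\xi$. Also, $\|f_\#\omega\|_*\le C\|\omega\|_*$ for every signed measure $\omega$. It therefore suffices to show that $f_\#\bar\nu_j-\eta$ tends to zero in expected total variation.

The function $F_x$ depends only on $y=f(x)$, and we denote it by $F_y$. The density of $\bar\nu_j$ is $a(x)g(x)\Theta(f(x))$, where
\[
\Theta(y)=\frac1k\int_0^\infty Q\big(NF_y(r_v)\big)\,dv,\qquad r_v=s\,(v/\Gamma_m)^{1/m}.
\]
By \eqref{eq:tail} the integrand is at most $Ce^{-cv}$, so $\Theta\le C$. Let $\pa_0$ and $\pa_+$ be the sets of interior points at which $f$ is differentiable with $J=0$ and $J>0$, respectively. By Rademacher's theorem they cover almost all of $\pa$.

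\emph{The degenerate part.} Let $x\in\pa_0$ and $A\ge1$. For small $r$, the set $\{d(x,\cdot)\le r\}$ contains
\[
\{x+u:|u|\le Ar,\ |Df(x)u|\le r/2\}.
\]
Since $Df(x)$ has a nontrivial kernel, this set has volume at least $cAr^m$. As $A$ is arbitrary and $g\ge q/V$, we get $NF_{f(x)}(r_v)\to\infty$ for each $v>0$, uniformly in $g$. Thus $\Theta(f(x))\to0$ uniformly in $g$. Since $\E g(x)\le C$, dominated convergence gives $\E\bar\nu_j(\pa_0)\to0$.

\emph{The regular part.} By \eqref{eq:area}, the image of the restriction of $\bar\nu_j$ to $\pa_+$ has $\Hm$-density $\mu\,p\,\Theta$, where
\[
p(y)=\sum_{x\in\pa_+\cap f^{-1}(y)}\frac{g(x)}{J(x)} .
\]
Let $p_1$ be the same sum with $g$ replaced by $1$. Then $\int p_1\,d\Hm\le V$, and $\|p(y)\|_2\le Cp_1(y)$ by \eqref{eq:apriori}. By dominated convergence, it is enough to prove that
\begin{equation}\label{eq:pointwise}
\E|p(y)\Theta(y)-1|\to0\qquad\text{for $\Hm$-almost every }y\in\M .
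\end{equation}

Apply \eqref{eq:area} with $u=1$ and with $u=\I_{\pa\setminus\pa_+}$. This shows that, for almost every $y\in\M$, the fiber $f^{-1}(y)$ is a finite nonempty subset $\{x_1,\dots,x_l\}$ of $\pa_+$. Fix such a $y$. By compactness, $f^{-1}(B(y,r))$ lies in any given neighborhood of the fiber once $r$ is small. Near $x_i$,
\[
|f(x)-y|=(1+o(1))\,|Df(x_i)(x-x_i)|.
\]
So, as $r\to0$, the preimage is a disjoint union of $l$ sets. The $i$th lies within distance $O(r)$ of $x_i$ and has volume $(1+o(1))\Gamma_mr^m/J(x_i)$. For fixed $v$ we have $r_v/h\to0$. Hence \eqref{eq:apriori} gives
\[
\big\|NF_y(r_v)-v\,p(y)\big\|_2\to0 .
\]
By \eqref{eq:Q}, $Q$ is Lipschitz uniformly in $N$, and
\[
\Theta(y)-\frac1{p(y)}=\frac1k\int_0^\infty\big[Q(NF_y(r_v))-Q(v\,p(y))\big]\,dv .
\]
Since $p(y)\ge q/(VL^m)$, the integrand is at most $Ce^{-cv}$ in absolute value. Minkowski's inequality and dominated convergence give $\|\Theta(y)-1/p(y)\|_2\to0$. As $\|p(y)\|_2$ stays bounded, Cauchy--Schwarz yields \eqref{eq:pointwise}. \qed

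\end{document}
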